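\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\nm}{\mathrel{|\mkern-8.5mu\sim}}
\newcommand{\nmax}{\nm_{\max}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\Dep}{\mathsf{Dep}}
\newcommand{\Ent}{\textsc{AsEnt}}
\newcommand{\Pt}{\mathsf{P}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\shP}{\#\mathsf{P}}
\newcommand{\para}[1]{\par\smallskip\noindent\textbf{#1}}

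\title{On the Limit Laws and Complexity of Random Preferential Models
for Propositional Dependence Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a random preferential model for propositional
dependence logic entails. The non-empty teams over $n$ variables are ordered
by the intersection of $k$ independent uniformly random linear orders, the
formulas are fixed, and $n$ tends to infinity. For $2\le k=o(2^n)$ we prove
a zero--one law whose limit is non-monotonic: a conclusion follows almost
surely exactly when it holds in all largest teams that satisfy the premise.
Each inference of this kind that is not logically valid disappears at an
explicit sharp threshold $k=\Theta(2^n)$. We then classify the complexity of
the limit relation. For conjunctions of dependence atoms, where ordinary
entailment is tractable, it is $\NL$-complete for arity at most one,
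$\Pt^{\NP^{\shP}}$-complete for every fixed arity bound of at least two, and
$\Pt^{\NEXP}$-complete for unbounded arity. For the full logic it is
$\mathsf{coNEXP}^{\NP}$-complete.
\end{abstract}

\section{Introduction}

In the approach of \citet{KLM90}, henceforth KLM, an agent draws defeasible
conclusions by looking only at the most preferred situations that satisfy a
premise. Given a strict partial order $\prec$ on these situations, one puts
\[
\varphi\nm\psi\quad\text{if every $\prec$-minimal model of $\varphi$
satisfies $\psi$.}
\]
In team semantics, a situation is a set of valuations, called a team. This
makes it possible to state that some variables $A$ determine a variable $q$,
which is the meaning of the dependence atom $\dep{A,q}$
\citep{Vaananen07,YV16}.

The two frameworks were combined by \citet{SK24} and by \citet{SMK25},
henceforth SMK. For propositional dependence logic ($\PDL$), SMK study when
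System~P holds and how hard it is to reason from a given model. They also
single out two canonical orders. Preferring subteams gives classical
entailment between the formulas with their dependence atoms erased, and
preferring superteams gives the ordinary entailment of $\PDL$. Both relations
are monotonic. More recently, \citet{KMS26} proved representation theorems
for cumulative entailment over teams.

In this paper, we ask what a \emph{random} preferential model entails. To our
knowledge, this question has not been considered for team-based logics.

\para{Motivation.}
One reading proposed by SMK takes teams to be datasets and $\prec$ to compare
their reliability. Suppose that $k$ judges each rank all datasets, and that
one dataset is preferred to another when all judges agree. Every finite
strict partial order arises in this way for some $k$ \citep{DM41}. If we know
nothing about the judges and treat their rankings as random, which inferences
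should we expect?

One would guess that only logically valid inferences survive. For classical
logic and $k\ge2$ this guess is correct. For $\PDL$ it is wrong. Let $c$, $h$
and $f$ record the colour of a bird, its habitat, and whether it flies. For
every fixed $k$, the inference
\[
\dep{c,f}\land\dep{h,f}\ \nm\ \dep{f}
\]
holds with probability tending to $1$ as the number of variables grows. It
reads: \emph{if colour alone determines flying, and so does habitat alone,
then one expects that all of the birds fly or none does.} The inference is
not valid. It is also defeasible: for $k\ge2$, its probability tends to $0$
once we add the premise $\dep{c,h}$. Thus random preferences produce a
definite non-monotonic logic.

\para{Contributions.}
We identify this logic and determine its complexity.
\begin{itemize}
\item{[\emph{Limit Laws.}]} For fixed formulas, $n\to\infty$ variables and
$2\le k=o(2^n)$, entailment obeys a zero--one law. The limit is the relation
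$\nmax$ obtained by preferring teams of larger cardinality. For $k=1$ the
probabilities converge, but not always to $0$ or $1$. For $k\ge2^n\ln2$ the
limit is ordinary entailment. We compute the sharp threshold at which each
invalid inference of $\nmax$ is lost (Theorem~\ref{thm:law}).

\item{[\emph{Reconstruction of Clauses.}]} Dependence atoms cannot tell the
two truth values apart. Nevertheless, a satisfiable set of clauses with at
most three literals each, conjoined with dependence atoms, can be replaced in
polynomial time by atoms of arity at most two. This preserves all dependence
atoms over the original variables that follow under $\nmax$
(Theorem~\ref{thm:sim}).

\item{[\emph{Complexity of Almost Sure Entailment.}]} We give matching upper
and lower bounds for $\nmax$, listed in Table~\ref{tab:overview}. For premises
of arity at most one, the inference about birds is in a precise sense the
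only new pattern (Proposition~\ref{prop:unary}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Fragment}&\textbf{Ordinary entailment}&
\textbf{Almost sure entailment}&\textbf{Result}\\
\midrule
$\Dep_1$&in $\Pt$&$\NL$-complete&Thm.~\ref{thm:nl}\\
$\Dep_d$, $d\ge2$ fixed&in $\Pt$&$\Pt^{\NP^{\shP}}$-complete&
Thm.~\ref{thm:atoms}\\
$\Dep$&in $\Pt$&$\Pt^{\NEXP}$-complete&Thm.~\ref{thm:atoms}\\
$\PDL$&$\mathsf{coNEXP}^{\NP}$-complete&$\mathsf{coNEXP}^{\NP}$-complete&
Thm.~\ref{thm:pdl}\\
\bottomrule
\end{tabular}
\caption{Complexity of almost sure entailment for $2\le k=o(2^n)$. Here
$\Dep$ consists of the conjunctions of dependence atoms, and $\Dep_d$ of those
of arity at most $d$. The second column is known \citep{BB79,Hannula19}.}
\label{tab:overview}
\end{table}

Several earlier ideas enter these results. The case $k=1$ amounts to the
random-worlds method of \citet{BGHK96}, with teams as worlds. Our random
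orders are those of \citet{Winkler85}. Their minimal elements are well
studied, for fixed $k$ \citep{BKST78} and for $k$ logarithmic in the number of
points \citep{JZ23}. The closest complexity results that we know are due to
\citet{BDPR22}. They show that maximising the number of fixed points of a
Boolean network with a given \emph{signed} interaction graph leads to
$\NEXP$-complete and $\NP^{\shP}$-complete problems. Signs restrict the
functions that may be used, whereas a dependence atom allows any function.
Logic gates were built from functional dependencies by \citet{Li21}, in
network coding with independent uniform messages. In our setting, the team
need not contain all combinations of its inputs.

Sections~\ref{sec:prelim} and~\ref{sec:background} fix the notation.
Section~\ref{sec:law} proves the limit laws, and Section~\ref{sec:flat}
compares them with the logics that lack dependence atoms.
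Section~\ref{sec:sim} reconstructs clauses from atoms.
Section~\ref{sec:complexity} contains the complexity classification, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\para{Propositional Dependence Logic.}
Formulas of $\PDL$ over the variables $p_1,p_2,\dots$ are generated by
\[
\varphi::=p\mid\neg p\mid\bot\mid\top\mid\dep{A,q}\mid
\varphi\land\varphi\mid\varphi\lor\varphi,
\]
where $A$ is a finite set of variables. The \emph{arity} of the dependence
atom $\dep{A,q}$ is $|A|$. For $A=\emptyset$ we write $\dep{q}$ and speak of a
\emph{constancy atom}. Below, ``atom'' always means dependence atom, and a
finite set of atoms is identified with its conjunction.

A \emph{team} over a finite set $N$ of variables is a set
$X\subseteq\{0,1\}^N$. It satisfies a literal if all its members do. It
satisfies $\dep{A,q}$ if any two members that agree on $A$ agree on $q$. Every
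team satisfies $\top$, and only the empty team satisfies $\bot$. Conjunction
has its usual meaning, and $X\models\varphi\lor\psi$ if $X=Y\cup Z$ for some
$Y\models\varphi$ and $Z\models\psi$. We write $\varphi\models\psi$ if every
team that satisfies $\varphi$ satisfies $\psi$. The formulas without atoms
form the logic $\TPL$ when evaluated on teams, and $\CPL$ when evaluated on
single valuations.

\begin{proposition}[\citealp{YV16}]\label{prop:basic}
Every formula holds in the empty team and is preserved under subteams. Its
truth in $X$ depends only on the restriction of $X$ to the variables of the
formula (locality). A formula without atoms holds in $X$ if and only if it
holds classically in every member of $X$ (flatness).
\end{proposition}

\para{Computational Complexity.}
Hardness refers to polynomial-time many-one reductions, and to logspace
reductions in the case of $\NL$. The class $\mathsf{GapP}$ consists of the
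differences of two $\shP$ functions. We use the following results.

\begin{proposition}\label{prop:known}\leavevmode
\begin{enumerate}
\item Deciding whether a graph on $\{0,1\}^m$, given by a circuit for its
edge relation, is $3$-colourable is $\NEXP$-complete \citep{PY86}.
\item $\mathsf{GapP}$ contains $\shP$ and the polynomial-time integer
functions. It is closed under subtraction, multiplication and uniform sums
\citep{FFK94}.
\item Model checking for $\PDL$ is in $\NP$ \citep{EL12}, and deciding
$\varphi\models\psi$ is $\mathsf{coNEXP}^{\NP}$-complete \citep{Hannula19}.
\end{enumerate}
\end{proposition}

\section{Background on Preferential Logics and Random Orders}
\label{sec:background}

A finite \emph{preferential model} $\W$ for $\PDL$ is a finite set of states,
each labelled by a team, with a strict partial order $\prec$. The smoothness
condition of KLM is automatic for finite models. We write $\varphi\nm_\W\psi$
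if every state that is minimal among the states satisfying $\varphi$ satisfies
$\psi$. As in the canonical models of SMK, our states are the non-empty teams,
each labelled by itself.

\begin{definition}
Choose $k$ linear orders on the non-empty teams over $\{p_1,\dots,p_n\}$,
independently and uniformly at random. The \emph{random preferential model}
$\W_{n,k}$ has $X\prec Y$ if $X$ precedes $Y$ in all $k$ orders.
\end{definition}

\begin{definition}
Let $N$ contain the variables of $\varphi$ and $\psi$. A \emph{largest team}
of $\varphi$ is a team of maximum cardinality among the teams over $N$ that
satisfy $\varphi$. We write $\varphi\nmax\psi$ if all largest teams of
$\varphi$ satisfy $\psi$.
\end{definition}

This is the entailment of the preferential model in which $X\prec Y$ means
$|X|>|Y|$. By locality, the largest teams over $N'\supseteq N$ are the teams
$X\times\{0,1\}^{N'\setminus N}$ with $X$ largest over $N$. Hence $\nmax$ does
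not depend on $N$. For the same reason, neither do the densities
\[
\mu(\varphi)=\max_{X\models\varphi}\frac{|X|}{2^{|N|}},\qquad
\nu(\varphi,\psi)=\max_{X\models\varphi,\ X\not\models\psi}
\frac{|X|}{2^{|N|}}.
\]
The second is defined when $\varphi\not\models\psi$. In that case
$0<\nu\le\mu\le1$, and $\varphi\nmax\psi$ holds exactly when $\nu<\mu$.

\section{On the Relationship of Random Models to Largest Teams}
\label{sec:law}

We begin with the example from the introduction.

\begin{example}\label{ex:birds}
Let $\varphi$ be $\dep{c,f}\land\dep{h,f}$ and $N=\{c,h,f\}$. In a model of
$\varphi$, two valuations that differ on $f$ differ everywhere. So a model in
which $f$ is not constant has two members, whereas a model with constant $f$
can have four. Thus $\mu(\varphi)=\frac12$ and
$\nu(\varphi,\dep{f})=\frac14$, and $\varphi\nmax\dep{f}$. In a model of
$\varphi\land\dep{c,h}$, the value of $c$ determines the valuation. Hence
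$\{000,111\}$ is a largest team of this formula, and it violates $\dep{f}$.
So $\nmax$ is not monotonic.
\end{example}

Put $\Lambda_n=2^n\ln2$. This is the natural logarithm of the number of teams
over $n$ variables.

\begin{theorem}\label{thm:law}
Fix $\PDL$-formulas $\varphi,\psi$, let $k=k(n)\ge1$, and let $P_n$ be the
probability that $\varphi\nm_{\W_{n,k}}\psi$. The following hold as
$n\to\infty$.
\begin{enumerate}
\item If $k=1$, then $P_n$ tends to the proportion of the largest teams of
$\varphi$ that satisfy $\psi$.
\item If $2\le k=o(2^n)$, then $P_n\to1$ if $\varphi\nmax\psi$, and
$P_n\to0$ otherwise.
\item Suppose that $\varphi\nmax\psi$ and $\varphi\not\models\psi$. With
$\mu=\mu(\varphi)$ and $\nu=\nu(\varphi,\psi)$, the equation
\[
\tau\Bigl(1+\ln\frac{\mu}{\tau}\Bigr)=\mu-\nu
\]
has a unique solution $\tau\in(0,\mu)$. We have $P_n\to1$ if
$\limsup k/\Lambda_n<\tau$, and $P_n\to0$ if $\liminf k/\Lambda_n>\tau$.
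\item If $k\ge\Lambda_n$, then $P_n\to1$ if $\varphi\models\psi$, and
$P_n\to0$ otherwise.
\end{enumerate}
\end{theorem}

The proof needs two lemmas. The first estimates the probability that a given
set contains a minimal element, using the standard representation of a random
order by points in a cube.

\begin{lemma}\label{lem:order}
Order a set of $L\ge2$ elements by the intersection of $k$ independent uniform
linear orders. Mark a fixed set of $B\ge1$ elements, put $\beta=B/L$, and let
$P$ be the probability that no marked element is minimal.
\begin{enumerate}
\item[(a)] If $k\le\ln L$, then $1-P\le\beta\,(e\ln L/k)^k$.
\item[(b)] If $0\le j<k$ is an integer and $\gamma=\beta(\ln L)^j/j!$, then
$P\le2/\sqrt\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give the elements independent uniform positions $x\in(0,1)^k$. The coordinates
induce $k$ independent uniform linear orders. Call $u=x_1\cdots x_k$ the
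\emph{volume} of an element. Given its position, each other element lies below
it with probability $u$.

(a) An element of volume $u$ is minimal with probability $(1-u)^{L-1}$. This
is at most $1$. It is also at most $1/(Lu)$, since $Lu(1-u)^{L-1}$ is a
binomial probability. Hence it is at most $(Lu)^{\eta-1}$ for every
$\eta\in(0,1]$. The expectation of $u^{\eta-1}$ is $\eta^{-k}$, so a union
bound gives $1-P\le\beta L^{\eta}\eta^{-k}$. Take $\eta=k/\ln L$.

(b) We may assume that $\omega=\sqrt\gamma$ is at least $1$. As $-\ln u$ is a
sum of $k$ independent exponential variables of mean $1$, we have
$\Pr[u\le e^{-s}]=e^{-s}\sum_{i<k}s^i/i!$ for $s\ge0$. For $s=\ln(\omega L)$
this gives
\[
\Pr\Bigl[u\le\frac1{\omega L}\Bigr]\ \ge\ \frac{(\ln L)^j}{j!\,\omega L}
\ =\ \frac{\omega}{B}.
\]
So, except with probability at most $e^{-\omega}$, the marked element of least
volume has volume at most $1/(\omega L)$. No marked element lies below it,
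because such an element would have smaller volume. The positions of the
unmarked elements are independent of those of the marked ones. Hence the
conditional probability that one of them lies below it is at most $1/\omega$.
Altogether, $P\le e^{-\omega}+1/\omega\le2/\omega$.
\end{proof}

The second lemma counts teams.

\begin{lemma}\label{lem:count}
Suppose that $\varphi\not\models\psi$. Let $L_n$ be the number of non-empty
teams over $\{p_1,\dots,p_n\}$ that satisfy $\varphi$, and let $\beta_n$ be the
proportion of them that violate $\psi$. Then
\[
\ln L_n=\mu\Lambda_n+O(1),\qquad
\ln\beta_n=-(\mu-\nu)\Lambda_n+O(1).
\]
Moreover, $\beta_n$ tends to the proportion of the largest teams of $\varphi$
that violate $\psi$.
\end{lemma}
\begin{proof}
Let $N\subseteq\{p_1,\dots,p_n\}$ be the set of variables of $\varphi$ and
$\psi$, and put $m=2^{n-|N|}$. A team that restricts to a given team $X$ over
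$N$ is obtained by choosing, for each member of $X$, a non-empty subset of its
$m$ extensions. By locality,
\[
L_n=\sum_{\emptyset\ne X\models\varphi}(2^m-1)^{|X|},\qquad
\beta_nL_n=\sum_{X\models\varphi,\ X\not\models\psi}(2^m-1)^{|X|},
\]
where $X$ ranges over teams over $N$. These are fixed polynomials in $2^m-1$ of
degrees $\mu2^{|N|}$ and $\nu2^{|N|}$. All claims follow by taking leading
terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
If $\varphi\models\psi$, then $P_n=1$, in agreement with all statements. So
assume $\varphi\not\models\psi$. Restricted to the $L_n$ models of $\varphi$,
the $k$ linear orders remain independent and uniform. Mark the teams that
violate $\psi$. Then $P_n$ is the probability $P$ of Lemma~\ref{lem:order}.

[\emph{Statement 1.}] For $k=1$ the unique minimal element is uniformly
distributed. So $P_n=1-\beta_n$, and Lemma~\ref{lem:count} applies.

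[\emph{Statement 3.}] The function $h(t)=t(1+\ln(\mu/t))$ has derivative
$\ln(\mu/t)$, so it increases strictly from $0$ to $\mu$ on $(0,\mu)$. As
$0<\mu-\nu<\mu$, the solution $\tau$ exists and is unique.

Suppose that $\limsup k/\Lambda_n<t<\tau$. Adding linear orders can only add
minimal elements, so it suffices to treat $k=\lfloor t\Lambda_n\rfloor$. Since
$t<\mu$, we have $k\le\ln L_n$ for large $n$. By Lemma~\ref{lem:count}, the
logarithm of the bound in Lemma~\ref{lem:order}(a) is
\begin{equation}\label{eq:exponent}
\bigl(h(t)-(\mu-\nu)\bigr)\Lambda_n+o(\Lambda_n).
\end{equation}
This tends to $-\infty$, so $P_n\to1$.

Suppose that $\liminf k/\Lambda_n>\tau$. Choose $t$ with
$\tau<t<\min\{\mu,\liminf k/\Lambda_n\}$, and apply
Lemma~\ref{lem:order}(b) with $j=\lfloor t\Lambda_n\rfloor$. By Stirling's
formula, $\ln\gamma$ is again given by \eqref{eq:exponent}. Now it tends to
$+\infty$, so $P_n\to0$.

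[\emph{Statements 2 and 4.}] If $\varphi\nmax\psi$, both follow from
Statement~3, since $0<\tau<1$. Otherwise $\beta_n$ has a positive limit. As
$k\ge2$, we can apply Lemma~\ref{lem:order}(b) with $j=1$. Then
$\gamma=\beta_n\ln L_n\to\infty$, so $P_n\to0$.
\end{proof}

For the inference $\varphi\nmax\dep{f}$ of Example~\ref{ex:birds}, the
threshold is $\tau\approx0.093$. The condition $k\ge2$ in Statement~2 is
necessary: for $k=1$, the probability of $\dep{p}\nm p$ is $\frac12$.

\begin{remark}
One could also draw $\prec$ uniformly from all strict partial orders on the
non-empty teams. This behaves like Statement~4. By \citet{KR75}, at least a
fifth of all elements are minimal with probability tending to $1$. By symmetry,
the set of minimal elements is uniformly distributed given its size. If
$\varphi\not\models\psi$, it therefore misses all $\beta_nL_n$ counterexamples
with probability at most $(4/5)^{\beta_nL_n}+o(1)$, which tends to $0$.
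\end{remark}

\section{Implications for $\CPL$ and $\TPL$}\label{sec:flat}

Without dependence atoms, the non-monotonic inferences disappear.

\begin{proposition}
Let $\varphi,\psi$ contain no atoms, and let $k=k(n)\ge2$. Consider either
$\W_{n,k}$ or its classical analogue, whose states are the $2^n$ valuations.
The probability of $\varphi\nm\psi$ tends to $1$ if $\varphi$ classically
entails $\psi$, and to $0$ otherwise.
\end{proposition}
\begin{proof}
A classically valid inference holds in every model, by flatness in the case of
teams. Suppose that the inference is invalid. In the classical model, a fixed
positive proportion of the valuations that satisfy $\varphi$ violate $\psi$.
For teams, the only largest team of $\varphi$ is the set of its classical
models. This team violates $\psi$, so $\beta_n\to1$. In both cases
Lemma~\ref{lem:order}(b) with $j=1$ proves the claim.
\end{proof}

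\section{Reconstruction of Clauses by Dependence Atoms}\label{sec:sim}

A set of atoms remains true if we negate one variable throughout the team. It
therefore cannot imply any clause other than a tautology. In this section we
show that, on largest teams, atoms can still do the work of clauses.

\begin{theorem}\label{thm:sim}
Let $\varphi=\alpha\land\Sigma$ be a formula over $V$, where $\alpha$ is a
classically satisfiable conjunction of clauses with at most three literals
each, and $\Sigma$ is a set of atoms. One can compute in polynomial time a set
of atoms $\Sigma^*\supseteq\Sigma$, with additional variables, such that:
\begin{enumerate}
\item every atom in $\Sigma^*\setminus\Sigma$ has arity at most two;
\item for every largest team of $\varphi$ there is a largest team of
$\Sigma^*$ that satisfies the same atoms over $V$, and conversely.
\end{enumerate}
In particular, $\varphi\nmax\sigma$ if and only if $\Sigma^*\nmax\sigma$, for
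every atom $\sigma$ over $V$.
\end{theorem}

We first prove a rigidity property. In this section, truth values are added and
multiplied modulo~$2$. For a finite set $R$, take a variable $y_g$ for each
function $g\colon R\to\{0,1\}$. Let $\Gamma_R$ consist of the atoms
\[
\dep{y_{\mathbf 1}},\qquad\dep{\{y_g,y_h\},y_{g+h}},\qquad
\dep{\{y_g,y_h\},y_{gh}}
\]
for all $g,h$, where $\mathbf 1$ is the constant function. The intended models
consist of valuations $y_g\mapsto g(r)$ with $r\in R$. The next lemma says that
every model with at least five members is of this form, up to negating
variables.

\begin{lemma}\label{lem:rigid}
Let $X\models\Gamma_R$, and suppose that the restriction of $X$ to the
variables $y_g$ has at least five members. Then there is exactly one map
$\rho\colon X\to R$ such that
\begin{equation}\label{eq:rigid}
a(y_g)+b(y_g)=g(\rho(a))+g(\rho(b))
\end{equation}
for all $a,b\in X$ and all $g\colon R\to\{0,1\}$.
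\end{lemma}

The first step of the proof is the argument of \citet{Scorza26} for groups
covered by three subgroups. The idea of recovering points from their pairwise
differences also appears in the work of \citet{GR17} on cliques in Cayley
graphs.

\begin{proof}
For existence we may assume that the $y_g$ are the only variables. For distinct
$a,b\in X$, let $H_{ab}=\{g\mid a(y_g)=b(y_g)\}$. By $\Gamma_R$, this is a
proper subring of $\{0,1\}^R$ that contains $\mathbf 1$.

[\emph{$H_{ab}$ has additive index two.}] Choose a third member $c\in X$. Among
three truth values, two are equal. So each function lies in exactly one of
$H_{ab},H_{ac},H_{bc}$, or in all three. Let $g,h\notin H_{ab}$. We have to show
that $g+h\in H_{ab}$. If one of $g,h$ lies in $H_{ac}$ and the other in
$H_{bc}$, then $g+h$ lies in neither, and hence in $H_{ab}$. Otherwise both lie
in, say, $H_{ac}$. No group is the union of two proper subgroups, so there is an
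$f\notin H_{ab}\cup H_{ac}$. Then $f\in H_{bc}$, and the first case gives
$g+f,\,h+f\in H_{ab}$. Their sum is $g+h$.

[\emph{Differences are pairs.}] A subring of $\{0,1\}^R$ containing
$\mathbf 1$ is a Boolean algebra of subsets of $R$. It therefore consists of the
functions that are constant on the blocks of some partition of $R$. Index two
means that there are $|R|-1$ blocks. So there is a two-element set
$e_{ab}\subseteq R$ with
\[
a(y_g)+b(y_g)=\sum_{r\in e_{ab}}g(r)\qquad\text{for all }g.
\]
Taking for $g$ the indicator functions of points shows that, for distinct
$a,b,c$, the set $e_{bc}$ is the symmetric difference of $e_{ab}$ and $e_{ac}$.

[\emph{Existence.}] Fix $a_0\in X$. By the last observation, the pairs
$e_{a_0b}$ with $b\ne a_0$ are distinct and intersect pairwise. Such a family
of pairs either has a common element or consists of the three sides of a
triangle. There are at least four pairs, so they have a common element $r_0$.
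Put $\rho(a_0)=r_0$, and let $\rho(b)$ be the other element of $e_{a_0b}$. Then
\eqref{eq:rigid} holds for $a=a_0$. The general case is the sum of two such
equations.

[\emph{Uniqueness.}] Given $a$, choose $b,c$ such that $a,b,c$ have pairwise
distinct restrictions to the $y_g$. Equation~\eqref{eq:rigid} forces
$\{\rho(a),\rho(b)\}=e_{ab}$ and $\{\rho(a),\rho(c)\}=e_{ac}$. These pairs are
distinct, so $\rho(a)$ is their only common element.
\end{proof}

We now combine many overlapping copies of $\Gamma_R$. Additional free variables
will ensure that, in a largest team, the copies that we need meet the
hypothesis of Lemma~\ref{lem:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
\emph{Construction.} Let $Z$ be a set of $t=2|V|+8$ fresh variables, and put
$U=V\cup Z$. Note that $t^2<2^{t-|V|}$. Take a variable $y_g$ for each function
$g\colon\{0,1\}^U\to\{0,1\}$ that depends on at most six variables. If $g$ is
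the projection to $u\in U$, let $y_g$ be $u$ itself. The set $\Sigma^*$ consists
of
\begin{itemize}
\item the atoms of $\Sigma$;
\item for each $S\subseteq U$ with $|S|\le6$, the set $\Gamma_{\{0,1\}^S}$,
written in the variables $y_g$ for which $g$ depends only on $S$;
\item for each clause $C$ of $\alpha$ and each $z\in Z$, the atoms $\dep{y_g}$
for $g=\neg C\land z$ and for $g=\neg C\land\neg z$.
\end{itemize}
Each copy of $\Gamma$ has bounded size, and there are $O(|U|^6)$ copies. So the
construction takes polynomial time, and Statement~1 holds. Every $g$ is
obtained from projections and $\mathbf 1$ by addition and multiplication.
Hence two members of a model of $\Sigma^*$ that agree on $U$ are equal.

We regard $\varphi$ as a formula over $U$. This does not affect which atoms
over $V$ its largest teams satisfy.

\emph{From $\varphi$ to $\Sigma^*$.} Let $Y\models\varphi$ be a team over $U$.
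Extend each $v\in Y$ by $y_g\mapsto g(v)$. The resulting team satisfies
$\Sigma^*$, has $|Y|$ members, and satisfies the same atoms over $U$ as $Y$.
As $\alpha$ is satisfiable, we can take for $Y$ one of its models combined with
all valuations of $Z$. So $\Sigma^*$ has a model with $2^t$ members.

\emph{From $\Sigma^*$ to $\varphi$.} Let $X$ be a largest team of $\Sigma^*$.
Its restriction to $U$ has at least $2^t$ members. So its restriction to $Z$ has
at least $2^{t-|V|}>t^2\ge1+t+\binom t2$ members. By the Sauer--Shelah lemma
\citep{Sauer72,Shelah72}, any set of more than $1+t+\binom t2$ vectors in
$\{0,1\}^t$ takes all eight values on some three coordinates. Fix such a set
$T\subseteq Z$ of three variables.

For each $S\subseteq U\setminus T$ with $|S|\le3$, Lemma~\ref{lem:rigid} applies
to the copy of $\Gamma$ for $S\cup T$. It yields a map
$\rho_S\colon X\to\{0,1\}^{S\cup T}$. If $S'\subseteq S$, then restricting the
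values of $\rho_S$ to $S'\cup T$ gives a solution of \eqref{eq:rigid} for the
smaller copy. By uniqueness, this solution is $\rho_{S'}$. The maps are
therefore compatible, and they combine into one map
$\rho\colon X\to\{0,1\}^U$. It satisfies \eqref{eq:rigid} for every $g$ that
depends only on $T$ and at most three further variables.

Let $Y=\rho(X)$. Applied to projections, \eqref{eq:rigid} says that $a$ and $b$
agree on $u\in U$ exactly when $\rho(a)$ and $\rho(b)$ do. Hence $|Y|=|X|$, and
$X$ and $Y$ satisfy the same atoms over $U$. In particular, $Y\models\Sigma$,
and no $z\in T$ is constant on $Y$.

Let $C$ be a clause of $\alpha$, and let $z\in T$. By the constancy atoms and
\eqref{eq:rigid}, the functions $\neg C\land z$ and $\neg C\land\neg z$ are
constant on $Y$. Since $z$ takes both values on $Y$, both constants are $0$. So
every member of $Y$ satisfies $C$. It follows that $Y\models\varphi$.

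The two translations show that the largest teams of $\varphi$ over $U$ and
those of $\Sigma^*$ have the same size. Both therefore send largest teams to
largest teams, which proves Statement~2.
\end{proof}

\section{Complexity of Almost Sure Entailment}\label{sec:complexity}

By Theorem~\ref{thm:law}, the following problem asks whether an inference holds
almost surely in $\W_{n,k}$, for any choice of $k$ with $2\le k=o(2^n)$. Here
$\mathcal F$ is one of the fragments in Table~\ref{tab:overview}.

\begin{center}
\begin{tabular}{ll}
\toprule
\textsf{\bfseries Problem:}&$\Ent(\mathcal F)$\\
\midrule
\textsf{\bfseries Input:}&Formulas $\varphi,\psi\in\mathcal F$.\\
\textsf{\bfseries Question:}&Does $\varphi\nmax\psi$ hold?\\
\bottomrule
\end{tabular}
\end{center}

\para{Atoms of Arity at Most One.}
For $\Sigma\in\Dep_1$, draw an edge from $x$ to $y$ whenever
$\dep{x,y}\in\Sigma$. Call $x$ an \emph{ancestor} of $y$ if there is a path,
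possibly empty, from $x$ to $y$. Call $y$ \emph{fixed} if it has an ancestor $x$
with $\dep{x}\in\Sigma$.

\begin{proposition}\label{prop:unary}
Let $\Sigma\in\Dep_1$. Then $\Sigma\nmax\dep{A,y}$ if and only if
\begin{enumerate}
\item[(i)] $y$ is fixed or has an ancestor in $A$, or
\item[(ii)] $y$ has two ancestors that have no common ancestor.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $S_1,\dots,S_r$ be the strongly connected components that have no entering
edge and contain no fixed variable. Choose $s_i\in S_i$. Every variable is fixed
or has some $s_i$ as an ancestor. So the members of a model of $\Sigma$ are
determined by their values on $s_1,\dots,s_r$, and there are at most $2^r$ of
them.

Suppose that $U_1,\dots,U_r$ are disjoint non-empty sets that are closed under
ancestors and contain no fixed variable. For each $b\in\{0,1\}^r$, take the
valuation that is $b_i$ on $U_i$ and $0$ elsewhere. These $2^r$ valuations form
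a model of $\Sigma$. The choice $U_i=S_i$ shows that the bound $2^r$ is
attained. Hence $s_1,\dots,s_r$ take all combinations of values in every largest
team.

If (i) holds, then $\Sigma\models\dep{A,y}$. If (ii) holds and $y$ is not fixed,
then $y$ has ancestors $s_i,s_j$ with $i\ne j$. In a largest team, $y$ is a
function of $s_i$ alone and also of $s_j$ alone. As all combinations occur, $y$
is constant.

If neither condition holds, the set of ancestors of $y$ contains no fixed
variable, contains some $S_i$, and meets no other $S_j$. Take this set as $U_i$,
and put $U_j=S_j$ for $j\ne i$. The resulting largest team has two members that
differ exactly on $U_i$. Since $y\in U_i$ and $A\cap U_i=\emptyset$, it violates
$\dep{A,y}$.
\end{proof}

\begin{theorem}\label{thm:nl}
$\Ent(\Dep_1)$ is $\NL$-complete.
\end{theorem}
\begin{proof}
For each atom of the conclusion, conditions (i) and (ii) can be checked by
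looping over variables and testing reachability and non-reachability. Both tests
are in $\NL$ \citep{Immerman88,Szelepcsenyi88}. For hardness, take a directed
graph with vertices $s,t$, and add a new vertex with an edge to every old one.
Let $\Sigma$ contain one atom for each edge. No variable is fixed, and (ii)
never holds. So $\Sigma\nmax\dep{s,t}$ if and only if $t$ is reachable from $s$.
\end{proof}

\para{Atoms of Higher Arity.}
We start with the upper bounds.

\begin{lemma}\label{lem:upper}
$\Ent(\Dep)$ is in $\Pt^{\NEXP}$. For each fixed $d$, $\Ent(\Dep_d)$ is in
$\Pt^{\NP^{\shP}}$.
\end{lemma}
\begin{proof}
We use two kinds of queries, with $s$ written in binary. The first asks whether
$\varphi$ has a model with at least $s$ members. The second asks whether it has
such a model that violates $\psi$. Binary search with the first kind finds the
size of the largest teams. One query of the second kind then decides the
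instance. Both kinds are in $\NEXP$, by guessing the team.

For arity at most $d$, guess instead a truth table $f\colon\{0,1\}^A\to\{0,1\}$
for each atom $\dep{A,y}$ of $\varphi$. The valuations that solve all the
equations $y=f(A)$ form a model of $\varphi$, and every model is contained in
one of this form. One $\shP$ query counts the solutions. For queries of the
second kind, also guess two solutions that violate an atom of $\psi$. So both
kinds are in $\NP^{\shP}$.
\end{proof}

For the lower bounds we follow the method of \citet{Krentel88}, which turns
oracle computations into maximisation. Let $\mathcal C$ be $\NEXP$ or
$\NP^{\shP}$, and let $M$ be a polynomial-time machine with an oracle
$O\in\mathcal C$. We may assume that, whatever answers it receives, $M$ runs in
polynomial time on input $w$ and asks exactly $t=t(|w|)\ge1$ queries. We read an
answer sequence $a\in\{0,1\}^t$ as a number, with the first answer most
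significant.

Call $a$ \emph{supported} if, in the run with answers $a$, every query answered
by $1$ belongs to $O$. The set of pairs $(w,a)$ with $a$ supported is in
$\mathcal C$. The correct answer sequence $a^*$ is the greatest supported one.
Indeed, at the first position where a greater sequence differs from $a^*$, it
answers $1$ to a query outside $O$.

Let $D$ be a circuit and $\Sigma$ a set of atoms over its input variables. Call
a team \emph{admissible} if it satisfies $\Sigma$ and $D$ accepts all its
members. We say that $(D,\Sigma)$ \emph{selects} $a^*$ if the admissible teams of
maximum size are non-empty, and a designated block $a$ of $t$ input variables
has the value $a^*$ in all their members.

\begin{lemma}\label{lem:select}
Suppose that a pair $(D,\Sigma)$ selecting $a^*$ can be computed from $w$ in
polynomial time. Then one can compute in polynomial time a variable $o$ and a
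set $\Sigma^*$, consisting of $\Sigma$ and atoms of arity at most two, with the
following property. If $M$ accepts $w$, all largest teams of $\Sigma^*$ satisfy
$\dep{o}$. Otherwise none does.
\end{lemma}
\begin{proof}
Add a fresh input $z$ and gates computing
\[
o=z\land[\text{$M$ rejects $w$ when given the answers $a$}].
\]
Assume that all gates have fan-in at most two, and introduce a variable for each
of them. Let $\alpha$ consist of the usual clauses, with at most three literals
each, stating that every gate has the correct value and that $D$ accepts. The
gate variables are determined by the inputs. So the largest teams of
$\alpha\land\Sigma$ arise from the admissible teams of maximum size by adding
both values of $z$ and evaluating the gates. In these teams, $o$ is constantly
$0$ if $M$ accepts $w$, and $o=z$ otherwise. Now apply Theorem~\ref{thm:sim}.
\end{proof}

The next proof uses the replacement of counting queries by guessed exact counts,
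as in \citet{Toran91}.

\begin{lemma}\label{lem:binary}
$\Ent(\Dep_2)$ is $\Pt^{\NP^{\shP}}$-hard.
\end{lemma}
\begin{proof}
Fix a nondeterministic polynomial-time machine with an oracle $F\in\shP$ that
accepts $(w,a)$ exactly when $a$ is supported. Let $e$ range over strings of a
suitable polynomial length. If $e$ encodes an accepting run on $(w,a)$, with
queries $x_i$ and claimed answers $n_i$, put
\[
G(w,a,e)=\sum_i\bigl(F(x_i)-n_i\bigr)^2.
\]
Otherwise put $G(w,a,e)=1$. Then $a$ is supported if and only if $G(w,a,e)=0$
for some $e$. The function $H(w,a,e)=a-2^tG(w,a,e)$ is negative whenever
$G\ne0$. So, for fixed $w$, its maximum is $a^*$, and every maximiser has
$a=a^*$.

By Proposition~\ref{prop:known}, $H=f-f'$ with $f,f'\in\shP$. We may assume that
both functions count strings of the same polynomial length $q$. Then
$H+2^q=f+(2^q-f')$ is the number of $r\in\{0,1\}^{q+1}$ accepted by a circuit
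$D(a,e,r)$, which can be constructed from $w$ in polynomial time.

Let $\Sigma$ consist of the constancy atoms for the bits of $a$ and $e$. The
largest admissible team with given values $a,e$ has $H(w,a,e)+2^q$ members. So
$(D,\Sigma)$ selects $a^*$, and Lemma~\ref{lem:select} completes the reduction.
\end{proof}

With unbounded arity, an atom can stand for an exponentially long table. We test
two copies of such a table against each other, a device that goes back to
\citet{PR79}.

\begin{lemma}\label{lem:unbounded}
$\Ent(\Dep)$ is $\Pt^{\NEXP}$-hard.
\end{lemma}
\begin{proof}
From $w$ we can construct in polynomial time a circuit $E(a,u,v)$, with
$u,v\in\{0,1\}^m$, such that the graph with edge relation $E(a,\cdot,\cdot)$ is
$3$-colourable exactly when $a$ is supported. The circuit runs the reduction
given by Proposition~\ref{prop:known} on $(w,a)$ and evaluates the resulting
circuit on $(u,v)$. Padding with isolated vertices makes $m$ independent of $a$.

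Put $K=2^{t+2m}$. The circuit $D$ has inputs $a,u,v$, two-bit inputs $c,c'$, and
an input $r$ of $t+2m+1$ bits. It accepts if all of the following hold:
\[
c,c'\ne00,\qquad u=v\to c=c',\qquad E(a,u,v)\to c\ne c',\qquad r<K+a.
\]
Let $\Sigma$ consist of the constancy atoms for the bits of $a$, and of
$\dep{u,c_i}$ and $\dep{v,c'_i}$ for $i=1,2$.

In a non-empty admissible team, $a$ is constant and each member is determined by
$(u,v,r)$. So the team has at most $4^m(K+a)$ members. If $a$ is supported, a
proper colouring $\chi$ attains this bound, with $c=\chi(u)$ and $c'=\chi(v)$.

Conversely, suppose that all pairs $(u,v)$ occur in an admissible team. Then $c$
is a total function of $u$, and $c'$ is a total function of $v$. The pairs with
$u=v$ show that these functions coincide, and the edges show that they are a
proper colouring. So if $a$ is not supported, some pair is missing, and the size
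of the team is at most
\[
(4^m-1)(K+a)<4^mK\le4^m(K+a^*).
\]
Hence $(D,\Sigma)$ selects $a^*$, and Lemma~\ref{lem:select} applies.
\end{proof}

\begin{theorem}\label{thm:atoms}
$\Ent(\Dep_d)$ is $\Pt^{\NP^{\shP}}$-complete for every fixed $d\ge2$, and
$\Ent(\Dep)$ is $\Pt^{\NEXP}$-complete. Both lower bounds hold when the
conclusion is a single constancy atom.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:upper}--\ref{lem:unbounded}.
\end{proof}

In the instances given by Lemma~\ref{lem:select}, all largest teams agree on the
conclusion. Both lower bounds therefore hold for every family of orders that
prefers larger teams, however it compares teams of equal size.

\para{Full Propositional Dependence Logic.}
In the full language, ordinary entailment reduces directly to almost sure
entailment.

\begin{theorem}\label{thm:pdl}
$\Ent(\PDL)$ is $\mathsf{coNEXP}^{\NP}$-complete.
\end{theorem}
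\begin{proof}
Let $N$ be the set of variables of $\varphi$ and $\psi$. To refute
$\varphi\nmax\psi$, guess a team $X$ over $N$ in exponential time. Check that
$X\models\varphi$, that $X\not\models\psi$, and that no larger team satisfies
$\varphi$. By Proposition~\ref{prop:known}, each check takes one $\NP$ query
padded to exponential length.

For hardness, we reduce from $\varphi\models\psi$. Take a fresh variable $r$ and
put
\[
\varphi'=\dep{N,r}\land\bigl(\neg r\lor(r\land\varphi)\bigr),\qquad
\psi'=\neg r\lor(r\land\psi).
\]
For a team $X$ over $N\cup\{r\}$, let $X_1$ be the restriction to $N$ of its
members with $r=1$. Then $X\models\neg r\lor(r\land\chi)$ if and only if
$X_1\models\chi$, for every $\chi$ over $N$. So the largest teams of $\varphi'$
are the teams that contain exactly one extension of each valuation of $N$ and
have $X_1\models\varphi$. Every model of $\varphi$ occurs as such an $X_1$. Hence
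$\varphi'\nmax\psi'$ if and only if $\varphi\models\psi$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When teams are ordered by the agreement of $k$ random rankings, with
$2\le k=o(2^n)$, the resulting entailment converges to that of the largest teams.
This places a non-monotonic canonical relation beside the two monotonic ones of
SMK. On conjunctions of dependence atoms it is provably harder than ordinary
entailment. Since $\NP\ne\NEXP$, it has no sound and complete calculus with
polynomial-size proofs that can be checked in polynomial time.

Two questions remain open. Theorem~\ref{thm:law} does not describe the
probabilities when $k/\Lambda_n$ tends to the threshold $\tau$ itself. We also do
not know the complexity of the intermediate relations that arise when
$k/\Lambda_n$ tends to a constant strictly between $0$ and $1$.

\begin{thebibliography}{99}\small

\bibitem[Bacchus et~al.(1996)]{BGHK96}
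F.~Bacchus, A.~J. Grove, J.~Y. Halpern and D.~Koller. From statistical knowledge
bases to degrees of belief. \emph{Artificial Intelligence} 87, 1996.

\bibitem[Beeri and Bernstein(1979)]{BB79}
C.~Beeri and P.~A. Bernstein. Computational problems related to the design of
normal form relational schemas. \emph{ACM Trans. Database Syst.} 4, 1979.

\bibitem[Bentley et~al.(1978)]{BKST78}
J.~L. Bentley, H.~T. Kung, M.~Schkolnick and C.~D. Thompson. On the average
number of maxima in a set of vectors and applications. \emph{J. ACM} 25, 1978.

\bibitem[Bridoux et~al.(2022)]{BDPR22}
F.~Bridoux, A.~Durbec, K.~Perrot and A.~Richard. Complexity of fixed point
counting problems in Boolean networks. \emph{J. Comput. Syst. Sci.} 126, 2022.
arXiv:2012.02513.

\bibitem[Dushnik and Miller(1941)]{DM41}
B.~Dushnik and E.~W. Miller. Partially ordered sets. \emph{Amer. J. Math.} 63,
1941.

\bibitem[Ebbing and Lohmann(2012)]{EL12}
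J.~Ebbing and P.~Lohmann. Complexity of model checking for modal dependence
logic. In \emph{SOFSEM}, 2012.

\bibitem[Fenner et~al.(1994)]{FFK94}
S.~Fenner, L.~Fortnow and S.~Kurtz. Gap-definable counting classes.
\emph{J. Comput. Syst. Sci.} 48, 1994.

\bibitem[Godsil and Rooney(2017)]{GR17}
C.~Godsil and B.~Rooney. Hardness of computing clique number and chromatic
number for Cayley graphs. \emph{European J. Combin.} 62, 2017.

\bibitem[Hannula(2019)]{Hannula19}
M.~Hannula. Validity and entailment in modal and propositional dependence
logics. \emph{Log. Methods Comput. Sci.} 15(2), 2019. arXiv:1608.04301.

\bibitem[Immerman(1988)]{Immerman88}
N.~Immerman. Nondeterministic space is closed under complementation.
\emph{SIAM J. Comput.} 17, 1988.

\bibitem[Jacobovic and Zuk(2023)]{JZ23}
R.~Jacobovic and O.~Zuk. A phase transition for the probability of being a
maximum among random vectors with general iid coordinates.
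\emph{Statist. Probab. Lett.}, 2023.

\bibitem[Kleitman and Rothschild(1975)]{KR75}
D.~J. Kleitman and B.~L. Rothschild. Asymptotic enumeration of partial orders on
a finite set. \emph{Trans. Amer. Math. Soc.} 205, 1975.

\bibitem[Kontinen, Meier and Sauerwald(2026)]{KMS26}
J.~Kontinen, A.~Meier and K.~Sauerwald. Representation theorems for cumulative
propositional dependence logics. arXiv:2602.21360, 2026.

\bibitem[Kraus, Lehmann and Magidor(1990)]{KLM90}
S.~Kraus, D.~Lehmann and M.~Magidor. Nonmonotonic reasoning, preferential models
and cumulative logics. \emph{Artificial Intelligence} 44, 1990.

\bibitem[Krentel(1988)]{Krentel88}
M.~W. Krentel. The complexity of optimization problems.
\emph{J. Comput. Syst. Sci.} 36, 1988.

\bibitem[Li(2021)]{Li21}
C.~T. Li. The undecidability of network coding with some fixed-size messages and
edges. arXiv:2109.08991, 2021.

\bibitem[Papadimitriou and Yannakakis(1986)]{PY86}
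C.~H. Papadimitriou and M.~Yannakakis. A note on succinct representations of
graphs. \emph{Information and Control} 71, 1986.

\bibitem[Peterson and Reif(1979)]{PR79}
G.~L. Peterson and J.~H. Reif. Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem[Sauer(1972)]{Sauer72}
N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A}
13, 1972.

\bibitem[Sauerwald and Kontinen(2024)]{SK24}
K.~Sauerwald and J.~Kontinen. A primer for preferential non-monotonic
propositional team logics. arXiv:2405.06973, 2024.

\bibitem[Sauerwald, Meier and Kontinen(2025)]{SMK25}
K.~Sauerwald, A.~Meier and J.~Kontinen. On the complexity and properties of
preferential propositional dependence logic. arXiv:2505.08522, 2025.

\bibitem[Scorza(1926)]{Scorza26}
G.~Scorza. I gruppi che possono pensarsi come somme di tre loro sottogruppi.
\emph{Boll. Un. Mat. Ital.} 5, 1926.

\bibitem[Shelah(1972)]{Shelah72}
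S.~Shelah. A combinatorial problem; stability and order for models and theories
in infinitary languages. \emph{Pacific J. Math.} 41, 1972.

\bibitem[Szelepcs\'enyi(1988)]{Szelepcsenyi88}
R.~Szelepcs\'enyi. The method of forced enumeration for nondeterministic
automata. \emph{Acta Informatica} 26, 1988.

\bibitem[Tor\'an(1991)]{Toran91}
J.~Tor\'an. Complexity classes defined by counting quantifiers. \emph{J. ACM}
38, 1991.

\bibitem[V\"a\"an\"anen(2007)]{Vaananen07}
J.~V\"a\"an\"anen. \emph{Dependence Logic}. Cambridge University Press, 2007.

\bibitem[Winkler(1985)]{Winkler85}
P.~Winkler. Random orders. \emph{Order} 1, 1985.

\bibitem[Yang and V\"a\"an\"anen(2016)]{YV16}
F.~Yang and J.~V\"a\"an\"anen. Propositional logics of dependence.
\emph{Ann. Pure Appl. Logic} 167, 2016.

\end{thebibliography}
\end{document}
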